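# Time-Frequency Limiting Operators on Abelian Groups: Chains of Subgroups and a Sharp Landau–Widom Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-frequency limiting operator $\mathcal O$ yields an efficient signal model when it is close to a projection. We study when this can happen, for arbitrary time and frequency sets of finite measure on any locally compact abelian group. We compare $V=\operatorname{tr}(\mathcal O-\mathcal O^2)$ with a quantity $D$ that measures how far the two sets are from being periodic along a chain of subgroups. We prove that $c\log(1+D)\le V\le D$ with an absolute constant $c>0$. As $D\to\infty$, uniformly over groups and sets, $V$ is at least $(\pi^{-2}-o(1))\log D$ and the entropy of $\mathcal O$ is at least $(\frac13-o(1))\log D$. Both constants are optimal. When $V=O(\log D)$, each fixed compact subinterval of $(0,1)$ contains, to leading order, at least as many eigenvalues as it does for two real intervals of time-frequency area $D$. We give applications to Fourier submatrices of prime order, subspace approximation and free fermions.

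## 1. Introduction

This paper concerns a converse to the eigenvalue clustering theorems for time- and band-limiting. We begin by recalling those theorems.

### 1.1 Time-frequency limiting operators

Let $P$ restrict a signal to a time set $A$, and let $Q$ restrict its Fourier transform to a frequency set $B$. The operator $\mathcal O=PQP$ has eigenvalues $1\ge\lambda_0\ge\lambda_1\ge\dots\ge0$ with sum $|A||B|$. Put
$$V=\sum_l\lambda_l(1-\lambda_l),\qquad \mathcal N(\alpha,\beta)=\#\{l:\alpha<\lambda_l<\beta\}.$$
For intervals in $\mathbb R$ and fixed $0<\alpha<\beta<1$, Landau and Widom [14] proved that, as $|A||B|\to\infty$,
$$V\sim\frac{\log(|A||B|)}{\pi^2},\qquad \mathcal N(\alpha,\beta)\sim\frac{\log(|A||B|)}{\pi^2}\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.\tag{1}$$

Analogous formulas hold for dilates of fixed sets in $\mathbb R^d$ that are piecewise smooth [18] or, for polynomial traces, of finite perimeter [5]. Nonasymptotic upper bounds are known for intervals [11] and under various boundary conditions [15, 13, 8]. The optimal order for Minkowski regular domains was reached in [1]. All of these results start from sets with a prescribed geometry.

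### 1.2 The effects of subgroups

Zhu and Wakin [20] studied $\mathcal O$ on locally compact abelian groups. They noted that $V$ is at most logarithmic for intervals in $\mathbb R$, $\mathbb Z$ and $\mathbb Z_N$, but larger for squares in $\mathbb Z^2$. They asked how far the general estimate for $V$ can be improved, and what can be said about the transition region [20, Question 3].

On a general group, $|A||B|$ alone gives no lower bound. If $A$ is a union of cosets of a subgroup $H$, and $B$ is a union of cosets of its annihilator $H^\perp$, then $V=0$. Such pairs also give the extremals in the uncertainty principle of Donoho and Stark [4]. This raises two questions. Must subgroups be responsible whenever $V$ is small? In their absence, can any sets on any group have a sharper transition than (1)?

### 1.3 Contribution and paper organization

We show that subgroups are always responsible, provided that one allows a whole chain of them. Once the best chain is taken into account, intervals are asymptotically optimal for $V$ and for the entropy. They are also asymptotically optimal for $\mathcal N(\alpha,\beta)$ among pairs whose $V$ has logarithmic order. No regularity of the sets is assumed, and no constant depends on the group.

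The first result is analogous to Cohen's idempotent theorem [3] and its quantitative form [7], although we use neither. We know of no earlier inverse theorem of this kind for time-frequency limiting.

Section 2 sets up notation. Section 3 states the inverse theorem, and Section 4 states the sharp lower bounds. The main proofs are in the appendices. Apart from basic harmonic analysis, they rely only on Kneser's theorem.

## 2. Preliminaries

### 2.1 Harmonic analysis on locally compact abelian groups

Let $G$ be a locally compact abelian group, written additively, with characters $\chi_\xi$, $\xi\in\widehat G$. Haar measures are denoted by $|\cdot|$ and normalized so that Parseval's identity holds. All subgroups are closed, and $\langle S\rangle$ is the subgroup generated by an open set $S$. If $H$ is open, then $|H^\perp|=1/|H|$, with $1/\infty=0$.

Throughout, $A\subset G$ and $B\subset\widehat G$ are Borel sets of finite positive measure. After discarding null sets they are $\sigma$-compact, so Fubini's theorem applies. The operator $Q$ is convolution with $K(g)=\int_B\chi_\xi(g)\,d\xi$. We write $P^\perp=I-P$.

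**Theorem 1** (Kneser [12]). *Let $X,Y\subset G$ be nonempty open sets of finite measure with $|X+Y|<|X|+|Y|$. Then the stabilizer $N$ of $X+Y$ is compact and open, and*
$$|X+Y|=|X+N|+|Y+N|-|N|.$$

### 2.2 Distance from periodicity

For a subgroup $H$ of $G$, define
$$a(H)=\inf_{A'+H=A'}|A\triangle A'|,\qquad b(H)=\inf_{B'+H^\perp=B'}|B\triangle B'|,$$
where the infima are over measurable sets. As $H$ grows, $a(H)$ increases and $b(H)$ decreases. Also $a(H)\le|A|$ and $b(H)\le|B|$.

**Definition 1.** The *cost* of a chain $\{0\}=H_0\subset H_1\subset\dots\subset H_m=G$ is
$$\sum_{j=1}^m a(H_j)\,b(H_{j-1}).$$
The *reduced time-frequency area* $D=D(A,B)$ is the infimum of the costs of all finite chains.

The trivial chain shows that $D\le|A||B|$.

Set
$$\delta(g)=|A\setminus(A+g)|,\qquad \hat\delta(\xi)=|B\setminus(B+\xi)|,\qquad d\nu=|K|^2dg,\qquad d\hat\nu=|\widehat{1_A}|^2d\xi.$$
The function $\delta$ is continuous, even and subadditive, so $\delta(g-h)$ is a pseudometric. Put
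$$S_t=\{\delta<t\},\qquad v(t)=|S_t|,\qquad \hat S_s=\{\hat\delta<s\}.$$
The function $|A|-\delta=1_A*1_{-A}$ is integrable and vanishes at infinity. In particular, $v(t)<\infty$ for $t<|A|$.

**Lemma 1.**

1. *We have $V=\|PQP^\perp\|_{HS}^2=\int\delta\,d\nu=\int\hat\delta\,d\hat\nu$.*
2. *For every subgroup $H$,*
$$\tfrac12a(H)\le\hat\nu(\widehat G\setminus H^\perp)\le\sup_H\delta\le a(H),\qquad \tfrac12b(H)\le\nu(G\setminus H)\le b(H).$$
*Moreover, $|K|\le b(H)$ outside $H$.*
3. *Let $w\in L_2(G)$ be real, even, nonzero and zero outside a set of measure $m<\infty$. Put $\Psi_w=w*w/\|w\|_2^2$ and $\varphi_w=\widehat w^{\,2}/\|w\|_2^2$. Then $\varphi_w$ is a probability density bounded by $m$, and*
$$1-\Psi_w(g)=\frac{\|w-w(\cdot-g)\|_2^2}{2\|w\|_2^2},\qquad \int\varphi_w\hat\delta\,d\xi=\int(1-\Psi_w)\,d\nu.$$

The proof is in Appendix A. Part 1 is standard; compare [20, Appendix B] and [8].

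## 3. An Inverse Theorem on Locally Compact Abelian Groups

### 3.1 Operators that are close to projections

**Theorem 2.** *For every $G$, $A$ and $B$ as in Section 2, we have $V\le D$. Conversely, there is a chain $\{0\}=H_0\subset\dots\subset H_m=G$ with*
$$\sum_{j=1}^m\log\bigl(1+a(H_j)b(H_{j-1})\bigr)\le2\cdot10^5\,V.$$
*In particular,*
$$\frac{\log(1+D)}{2\cdot10^5}\le V\le D.\tag{2}$$

The proof is in Appendix B. Along any family of groups and sets, $V$ is therefore bounded exactly when $D$ is bounded. For $V\le1$, the two quantities agree up to an absolute factor.

*Remark 1.* Both sides of (2) have the right order. Real intervals have $D=|A||B|$ (see Section 3.2), so they attain the left side by (1). For the right side, let $A$ be the nonzero squares modulo a prime $p\equiv3\pmod4$, with counting measure. Then $\delta(g)=(p+1)/4$ for $g\ne0$, and Lemma 1 gives $V\ge D/4$ for every $B$.

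*Remark 2.* Chains of unbounded length are needed. Let $G=\mathbb Z_{p^m}$ with $p\ge5$ prime, and let $H_j$ be the subgroup of order $p^j$. Let $A$ be a disjoint union of one coset of each of $H_0,\dots,H_{m-1}$. Let $B$ be a disjoint union of one coset of each of $H_1^\perp,\dots,H_m^\perp$. With counting measure on $G$,
$$a(H_j)=\sum_{0\le i<j}p^i,\qquad b(H_j)=\sum_{j<i\le m}p^{-i}.$$
The full chain costs at most $4m/p$, while every chain that omits a subgroup costs at least $1$.

### 3.2 Application: The common time and frequency domains

If $H$ is noncompact then $a(H)=|A|$, and if $H$ is not open then $b(H)=|B|$. Since $\mathbb Z_p$ has no intermediate subgroups, we obtain the following values.

| Group | $D$ |
|---|---|
| $\mathbb R^d$ | $\lvert A\rvert\,\lvert B\rvert$ |
| $\mathbb Z^d$ | $\#A\cdot\min(\lvert B\rvert,1-\lvert B\rvert)$ |
| $\mathbb Z_p$, $p$ prime | $p^{-1}\min(\#A,p-\#A)\min(\#B,p-\#B)$ |

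On these groups, (2) bounds $V$ from below in terms of the sizes of the sets alone.

## 4. The Landau–Widom Law as a Lower Bound

### 4.1 Eigenvalue distribution

**Theorem 3.** *Let $F:[0,1]\to[0,\infty)$ be continuous and let $\epsilon>0$. There is $V_0=V_0(F,\epsilon)$ such that, for all $G$, $A$ and $B$ as in Section 2 with $V\ge V_0$,*
$$\sum_l\lambda_l(1-\lambda_l)F(\lambda_l)\ \ge\ \frac{\log D}{\pi^2}\int_0^1F(\lambda)\,d\lambda-\epsilon V.$$

The proof is in Appendix C.

**Corollary 1.** *Consider any sequence of triples $(G,A,B)$ with $D\to\infty$.*

1. *Let $\vartheta$ be continuous on $[0,1]$, with $\vartheta(\lambda)\ge\kappa\lambda(1-\lambda)$ for some $\kappa>0$, and suppose that $I_\vartheta=\int_0^1\frac{\vartheta(\lambda)}{\lambda(1-\lambda)}d\lambda$ is finite. Then*
$$\sum_l\vartheta(\lambda_l)\ge\Bigl(\frac{I_\vartheta}{\pi^2}-o(1)\Bigr)\log D.$$
*In particular, $V\ge(\pi^{-2}-o(1))\log D$.*
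2. *If $V=O(\log D)$, then for fixed $0<\alpha<\beta<1$,*
$$\mathcal N(\alpha,\beta)\ge\Bigl(\frac1{\pi^2}\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}-o(1)\Bigr)\log D.\tag{3}$$
3. *If $V\sim\pi^{-2}\log D$, then (3) is an asymptotic equality.*

*Proof.* By Theorem 2, $V\to\infty$. Part 1 is immediate when $\kappa V\ge\pi^{-2}I_\vartheta\log D$. Otherwise $V=O(\log D)$, and we apply Theorem 3 to continuous minorants of $\vartheta(\lambda)/(\lambda(1-\lambda))$. Part 2 uses minorants of $1_{(\alpha,\beta)}(\lambda)/(\lambda(1-\lambda))$.

For part 3, consider the probability measure that places mass $\lambda_l(1-\lambda_l)/V$ at each $\lambda_l$. By Theorem 3, each of its weak limit points dominates Lebesgue measure on $[0,1]$, and hence equals it. ∎

*Remark 3.* By (1), the constants are optimal. Part 1 needs no assumption on $V$. Part 2 does need one, because the error in Theorem 3 is $o(V)$.

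### 4.2 Application: Fourier submatrices

Take any set of rows and any set of columns of the unitary DFT matrix of prime order $p$. The squared singular values of this submatrix are the eigenvalues of $\mathcal O$, with $D$ as in the table. For contiguous rows and columns, direct summation in Lemma 1 gives $V=\pi^{-2}\log D+O(1)$ as $D\to\infty$.

Thus contiguous submatrices asymptotically minimize $V$ among all submatrices of the same size. Every other asymptotic minimizer has the same transition profile.

### 4.3 Application: Signal representation

By [20, Theorem 4], the least value of $\int_B\operatorname{dist}_{L_2(A)}(\chi_\xi,\mathbb M)^2d\xi$ over $n$-dimensional subspaces $\mathbb M$ is $\sum_{l\ge n}\lambda_l$. If $n\le|A||B|$, this tail is at least $\sum_{l<n}(1-\lambda_l)$, and hence at least $\frac12\sum_l\min(\lambda_l,1-\lambda_l)$. By Corollary 1, every such subspace has error at least
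$$\Bigl(\frac{\log2}{\pi^2}-o(1)\Bigr)\log D\qquad(D\to\infty).$$

### 4.4 Application: Entanglement entropy

For free fermions with Fermi sea $B$, the particle number in $A$ has variance $V$. The entanglement entropy of $A$ is $\sum_l\vartheta(\lambda_l)$, where $\vartheta(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$; see [6]. Here $I_\vartheta=\pi^2/3$, so the entropy is at least $(\frac13-o(1))\log D$.

In particular, at any fixed filling in $(0,1)$, every set of $n$ lattice sites has entropy at least $(\frac13-o(1))\log n$, whatever the Fermi sea. Equality holds for a block in $\mathbb Z$ and an arc $B$ [9].

### 4.5 Questions

**Question 1.** Is $V\ge\pi^{-2}\log D-C$ for an absolute constant $C$?

**Question 2.** How much can the assumption $V=O(\log D)$ in (3) be relaxed?

## Appendix A. Proof of Lemma 1

We have $\mathcal O-\mathcal O^2=(PQP^\perp)(PQP^\perp)^*$. Integrating the squared modulus of the kernel $1_A(g)K(g-h)1_{A^c}(h)$ gives $\int\delta\,d\nu$. Since $QPQ$ has the same nonzero eigenvalues as $PQP$, the dual formula follows. This proves part 1.

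If $A'$ is $H$-invariant and $g\in H$, then $\delta(g)=\frac12|A\triangle(A+g)|\le|A\triangle A'|$. Hence $\sup_H\delta\le a(H)$.

For compact $H$, let $\omega$ be the average of $1_A$ over translations by $H$, so that $\widehat\omega=\widehat{1_A}1_{H^\perp}$. The mean of $\delta$ over $H$ equals
$$|A|-\|\omega\|_2^2=\hat\nu(\widehat G\setminus H^\perp)=\int\omega(1-\omega).$$
Taking $A'=\{\omega>\frac12\}$ gives $a(H)\le\int\min(\omega,1-\omega)\le2\int\omega(1-\omega)$.

For noncompact $H$, we have $\sup_H\delta=|A|$. Also $H^\perp$ is not open, so $\hat\nu(H^\perp)=0$. The stated inequalities follow in this case too. Those for $b$ are dual. The inverse Fourier transform of an integrable $H^\perp$-invariant function vanishes outside $H$, which gives the bound on $K$.

Part 3 follows from the Cauchy–Schwarz inequality, Parseval's identity and the formula $\hat\delta(\xi)=\int(1-\operatorname{Re}\chi_\xi)\,d\nu$. ∎

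## Appendix B. Proof of Theorem 2

For any chain, Lemma 1 gives
$$V=\sum_j\int_{H_j\setminus H_{j-1}}\delta\,d\nu\le\sum_ja(H_j)b(H_{j-1}).$$
So $V\le D$.

For the converse, we show that each scale either supplies a subgroup or contributes a fixed amount to $V$. Define
$$e(t)=\int\min(\delta/t,1)^2\,d\nu,\qquad E_k=2^ke(2^k)\quad(k\in\mathbb Z).$$
The function $e$ is nonincreasing, and $\int_0^\infty e(t)\,dt=2V$. We also have
$$\nu(G\setminus S_t)\le e(t)\le\frac{2V}t,\qquad e(t/2)\le4e(t),\qquad\sum_kE_k\le4V.\tag{4}$$

### B.1 The volume of a ball

The next proof combines sumset growth with averaging, in the manner of Olson [17].

**Lemma 2.** *Let $0<t\le r$ and $L\ge8$. If $a(\langle S_t\rangle)\ge Lr$, then*
$$v(r)\le\frac{2(r+t)}{1-4/L}.$$
*Dually, the same bound holds for $|\hat S_r|$ if $b(\langle\hat S_t\rangle^\perp)\ge Lr$.*

*Proof.* Since $|A|\ge8r$, the measure $v(2r)$ is finite. The set $S_r$ fills at most half of each coset of $\langle S_t\rangle$. Otherwise $\langle S_t\rangle\subset S_r-S_r\subset S_{2r}$, which would give $a(\langle S_t\rangle)\le4r$. Hence $|S_r+\langle S_t\rangle|\ge2v(r)$.

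Put $X=S_r+S_t$ and $H=\langle S_r\rangle$. We claim that the iterated sumsets satisfy
$$|kX|\ge\min(kv(r),|H|).\tag{5}$$
Suppose that $|(k+1)X|<|kX|+v(r)<\infty$. By Theorem 1, the stabilizer $N$ of $(k+1)X$ satisfies
$$|X+N|-|N|<v(r).$$
If $X+N$ contained a coset of $N$ outside $S_r+N$, this inequality would fail. So $X+N=S_r+N$. This set is then $S_t$-invariant, so $|X+N|\ge2v(r)$. It follows that $|X+N|<2|N|$, that is, $X\subset N$. Thus $(k+1)X=H$, and (5) follows by induction.

Let $a=a(H)$, so that $a\ge Lr$, and let $m=\min(a,|H|/2)$. In each coset of $H$, take the smaller of the part in $A$ and the part outside $A$. These pieces $A_i$ have total measure $a$, and each has measure at most $m$. For $g\in H$ we have $a-\delta(g)=\sum_i|A_i\cap(A_i+g)|$. Therefore
$$\int_0^a|H\cap S_x|\,dx=\int_H(a-\delta)=\sum_i|A_i|^2\le am.$$

Put $h=r+t$ and $\kappa=v(r)/h$. Since $kX\subset H\cap S_{kh}$, (5) gives, for $x\ge h$,
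$$|H\cap S_x|\ge\min(2m,\kappa(x-h))\ge\frac ma\min(2a,\kappa(x-h)).$$
Integrating, we find $2a(a-h)-2a^2/\kappa\le a^2$. Hence $2/\kappa\ge1-2h/a\ge1-4/L$. ∎

### B.2 Finding a subgroup at one scale

We use tent functions at decreasing radii, as in Carron's derivation of volume bounds from Faber–Krahn inequalities [2].

**Lemma 3.** *If $e(t)=0$ or $v(t)e(t)\le1/5000$, there is a subgroup $H\subset S_{2t}$ with $\nu(G\setminus H)\le2e(t)$.*

*Proof.* Write $e=e(t)$. If $e=0$, take $H=\{\delta=0\}$. Assume that $e>0$, and call a subgroup $H$ *admissible* if $\nu(G\setminus H)\le2e$.

We may assume that $\{0\}$ is not admissible, so $|B|>2e$. Since $\nu(H)\le|H||B|^2$, admissible subgroups have measure bounded away from zero. In particular they are open. Choose an admissible $H$ whose measure is less than $3/2$ times the infimum. If the infimum is infinite, choose $H=G$.

Suppose that $H\not\subset S_{2t}$, and put $v_j=|H\cap S_{t/2^j}|$. Then $v_0\le|H|/2$. Let $i\le\infty$ be the first index with $v_{i+1}\ge v_i/4$. For every finite $j\le i$,
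$$4^je\,v_j\le1/5000.\tag{6}$$

*Claim. If a subgroup $N$ satisfies $\nu(G\setminus N)\le576\cdot4^je$ for some finite $j\le i$, then $N$ is admissible.*

Let $y=\nu(G\setminus N)$. By Lemma 1, $|K|\le2y$ outside $N$. For $0\le l\le j$, it follows that
$$y\le\nu(G\setminus H)+\nu(G\setminus S_{t/2^l})+4y^2v_l\le3\cdot4^le+4y^2v_l.$$
By (6), the numbers $z_l=y/(4^le)$ satisfy $z_l\le3+z_l^2/1250$. So $z_l\le625$ implies $z_l\le6$. Since $z_j\le576$ and $z_{l-1}=4z_l$, downward induction gives $z_0\le6$. Finally,
$$y\le e+4y^2v(t)\le e+24y/5000,$$
so $y\le2e$. This proves the claim.

If $i=\infty$, the claim makes $\{0\}$ admissible. So $i$ is finite. Let $u=t/2^i$ and $w=(1-\delta/u)_+1_H$. Then $\|w\|_2^2\ge v_{i+1}/4\ge v_i/16$, and for $g\in H$,
$$\|w-w(\cdot-g)\|_2^2\le2v_i\min(\delta(g)/u,1)^2.$$
Also $\Psi_w=0$ outside $H$. Lemma 1 therefore gives
$$\int\varphi_w\hat\delta\le16e(u)+2e\le18\cdot4^ie.$$

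Put $s=72\cdot4^ie$. Markov's inequality and the bound $\varphi_w\le v_i$ give $|\hat S_s|\ge3/(4v_i)$. By (6), this exceeds $8s$. Apply the dual form of Lemma 2 with both radii equal to $s$ and $L=8$. It shows that $N=\langle\hat S_s\rangle^\perp$ satisfies $b(N)<8s=576\cdot4^ie$.

By the claim, $N$ is admissible. But $|N|\le4v_i/3$, which is finite and at most $\frac23|H|$. This contradicts the choice of $H$. ∎

### B.3 Construction of the chain

Let $M\ge8$. Call $t>0$ *$M$-aligned* if some subgroup $H$ satisfies
$$a(H)\le Mt,\qquad b(H)\le Me(t).$$
If $t$ is not $M$-aligned, then
$$a(\langle S_t\rangle)>Mt,\qquad v(t)e(t)>\frac1{5000},\qquad te(t)>\frac1{40000}.\tag{7}$$
The first inequality holds because $b(\langle S_t\rangle)\le2e(t)$. The second follows from Lemmas 3 and 1. The third follows from the first two, since Lemma 2 gives $v(t)\le8t$. By (4), at most $160000V$ of the scales $2^k$ are not aligned.

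For large $n$, list the integers $-n=k_0<\dots<k_m=n$ in $[-n,n]$ for which $2^{k_j}$ is aligned. Choose a corresponding subgroup for each. Let $N_j$ be the closed subgroup generated by those chosen for $k_0,\dots,k_j$. By subadditivity, $\sup_{N_j}\delta\le2M2^{k_j}$. Hence $a(N_j)\le4M2^{k_j}$ and $b(N_j)\le Me(2^{k_j})$, so
$$a(N_j)b(N_{j-1})\le4M^2\,2^{k_j-k_{j-1}}E_{k_{j-1}}.\tag{8}$$
Adjoin $\{0\}$ and $G$ to this chain. The two new terms are at most $4M2^{-n}|B|$ and $M|A|e(2^n)$. Both tend to $0$ as $n\to\infty$.

Now take $M=8$. By (8),
$$\log\bigl(1+a(N_j)b(N_{j-1})\bigr)\le(k_j-k_{j-1}-1)\log2+512E_{k_{j-1}}.$$
The sum over $j$ is at most $(160000\log2+2048)V\le1.2\cdot10^5V$. If $V>0$, a large $n$ gives the required chain. If $V=0$, the chain $\{0\}\subset\{\delta=0\}\subset G$ has cost zero.

Finally, (2) follows from $1+\sum x_j\le\prod(1+x_j)$ for $x_j\ge0$. ∎

## Appendix C. Proof of Theorem 3

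We find a long run of scales that are not aligned, and show that $\delta$ resembles the metric of a line at most of them. These scales contribute at least $\pi^{-2}$ to $V$ per unit of logarithmic length. A cyclic identity then shows that their contribution is spread uniformly over $\lambda\in[0,1]$.

Throughout, $V\to\infty$, and all estimates are uniform in $G$, $A$ and $B$. Put
$$\Lambda=\log V,\quad q=\lceil\Lambda^2\rceil,\quad Z=2^q,\quad W=Z^8,\quad M=W^5,\quad\eta=V^{-1/2}.$$
Note that $Z$ grows faster than every power of $V$.

### C.1 Good scales

Let $J$ be a longest interval of integers $k$ for which $2^k$ is not $M$-aligned. Then $\#J=O(V)$. By (4) and (8), $D\le32M^22^{\#J}V$, so
$$\log D\le\#J\cdot\log2+O(\Lambda^2).\tag{9}$$

Write $\rho(r)=v(r)/(2r)$. Suppose that $k-16q\in J$, and put $u=2^k$ and $t=u/W^2$. By (7), $a(\langle S_t\rangle)>W^3u$. By (7) and (4), $v(t)\ge t/(10^4V)$. Together with Lemma 2, these give
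$$W^{-3}\le\rho(u)\le1+\eta.\tag{10}$$

If $X,Y$ are open, $0\in X+Y\subset S_d$ and $d\le Wu$, then
$$|X|+|Y|\le v(d+t).\tag{11}$$
This is clear unless Theorem 1 applies. In that case $X+Y$ is a union of cosets of its stabilizer $N$, with measure at least $|X|+|Y|-|N|$. It is not $S_t$-invariant, since $\langle S_t\rangle\subset S_d$ would give $a(\langle S_t\rangle)\le2d$. So $X+Y+S_t$ contains a further coset of $N$, which proves (11).

For $u/W\le r\le r'\le Wu$, iterating (11) gives $v(r')\ge\lfloor r'/(r+t)\rfloor v(r)$. Thus
$$\rho(r')\ge(1-1/W-r/r')\,\rho(r).\tag{12}$$

Let $J^\circ$ be the set of $k\in J$ at distance more than $24q$ from $\mathbb Z\setminus J$. For $k\in J^\circ$, put
$$\gamma_k=\log\frac{\rho(2^kW)}{\rho(2^k/W)}.$$
By (12), $\gamma_k\ge-3/W$. The sum of the $\gamma_k$ telescopes, and by (10) it is $O(\Lambda^4)$. So $\gamma_k>\eta$ for only $O(\Lambda^4\sqrt V)$ indices.

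Call $k\in J^\circ$ *good* if $\gamma_k\le\eta$ and $E_j\le\Lambda^6$ whenever $|j-k|\le q$. By (4),
$$\#\{k\in J:k\text{ is not good}\}=O(V/\Lambda^4).\tag{13}$$

In Sections C.2–C.4, $k$ is good, $u=2^k$, $t=u/W^2$ and $\rho=\rho(u)$. Using (12) to compare $\rho(r)$ with $\rho(u/W)$ and $\rho(Wu)$, we obtain
$$v(r)=2\rho r(1+O(\eta))\qquad(u/Z^4\le r\le uZ^4).\tag{14}$$
Since $e$ is monotone, we also have
$$re(r)\le2\Lambda^6\qquad(u/Z\le r\le uZ).\tag{15}$$

### C.2 A local coordinate

The next proof uses Menger's idea of recognizing a line from degenerate triangles [16].

**Lemma 4.** *For $u\le R\le uZ^2$, there is $\theta:S_{4R}\to\mathbb R$ with $\theta(0)=0$ such that, for $g,h\in S_R$,*
$$|\theta(g)-\theta(h)|=\delta(g-h)+O(\eta R),\qquad\theta(g+h)=\theta(g)+\theta(h)+O(\eta R).$$

*Proof.* By (14) and monotonicity, $v(r)=2\rho(r+O(\eta R))$ for $0\le r\le200R$.

Take three points $p_1,p_2,p_3$ at mutual distances below $50R$. Write $\delta(p_i-p_j)=r_i+r_j$ for $i\neq j$, with $r_i\ge0$. The balls $p_i+S_{r_i}$ are disjoint. Their union $Y$ satisfies $Y-Y\subset S_d$, where $d=2(\sum r_i-\min r_i)$. Unless all the $r_i$ vanish, (11) applies to $Y$ and $-Y$ and gives
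$$4\rho\sum r_i\le4\rho\Bigl(\sum r_i-\min r_i\Bigr)+O(\rho\eta R).$$
So $\min r_i=O(\eta R)$. In other words, the longest side of the triangle is the sum of the other two, up to $O(\eta R)$.

By (14), there are $h_0\in S_{4R}\setminus S_{3R}$ and $p_0\in S_{21R}\setminus S_{20R}$. For $p\in p_0+S_R$, define
$$\theta_p(h)=\delta(p)-\delta(p-h).$$
If $h,h'\in S_{4R}$, the side $hh'$ is the shortest side of the triangle $p,h,h'$. Hence
$$|\theta_p(h)-\theta_p(h')|=\delta(h-h')+O(\eta R).$$

The numbers $\theta_p(h_0)$ and $\theta_{p_0}(h_0)$ differ by at most $2R$. Both have modulus $\delta(h_0)+O(\eta R)$, so they agree up to $O(\eta R)$. For $h\in S_{4R}$, polarization gives
$$2\theta_p(h)\theta_p(h_0)=\delta(h)^2+\delta(h_0)^2-\delta(h-h_0)^2+O(\eta R^2).$$
Therefore $\theta_p=\theta_{p_0}+O(\eta R)$ on $S_{4R}$. Take $\theta=\theta_{p_0}$, and note that $\theta(g+h)-\theta(g)=\theta_{p_0-g}(h)$. ∎

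For $g_1,\dots,g_m\in G$, define
$$\Delta(g_1,\dots,g_m)=\bigl|\{h\notin A:\ h+g_1+\dots+g_l\in A\text{ for }1\le l\le m\}\bigr|.$$
The following lemma is an approximate form of the cycle lemma behind the ballot theorem [19]. Kac [10] used a related identity to compute Toeplitz traces.

**Lemma 5.** *Fix $m$, and suppose that $\mu=\max_l\delta(g_l)$ lies in $[u/(2m),uZ]$. The sum of $\Delta$ over the $m$ cyclic shifts of $(g_1,\dots,g_m)$ equals*
$$\delta(g_1+\dots+g_m)+O_m(\eta\mu).$$

*Proof.* Use Lemma 4 with $R=4m\mu$. Extend the $g_l$ periodically. For $0\le j<2m$, put $p_j=\sum_{l\le j}g_l$ and $\sigma_j=\sum_{l\le j}\theta(g_l)$. Then $\delta(p_i-p_j)=|\sigma_i-\sigma_j|+O_m(\eta\mu)$.

Write $A_j=A-p_j$. Since $|A_i\triangle A_j|=2\delta(p_i-p_j)$, we have
$$|(A_i\cap A_l)\setminus A_j|\le\delta(p_i-p_j)+\delta(p_j-p_l)-\delta(p_i-p_l).$$
The right side is $O_m(\eta\mu)$ when $\sigma_j$ lies between $\sigma_i$ and $\sigma_l$. So for every nonempty index set $I$,
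$$\Bigl|\bigcap_{j\in I}A_j\Bigr|=|A|-\Bigl(\max_I\sigma_j-\min_I\sigma_j\Bigr)+O_m(\eta\mu).$$

The value of $\Delta$ at the $j$th shift is $|A_{j+1}\cap\dots\cap A_{j+m}|-|A_j\cap\dots\cap A_{j+m}|$. After changing the sign of $\theta$, assume that $\sigma_m\ge0$. Put $\tau_j=\min(\sigma_j,\dots,\sigma_{j+m-1})$. Since $\sigma_{j+m}=\sigma_j+\sigma_m\ge\sigma_j$, this value is $\tau_{j+1}-\tau_j+O_m(\eta\mu)$. Summing over $0\le j<m$ gives $\tau_m-\tau_0=\sigma_m$, up to the stated error. ∎

### C.3 The contribution of a good scale

Fix a real even $f\in C_c^\infty(\mathbb R)$ with $\|f\|_2=1$, and put $\psi=f*f$. Constants in this subsection may depend on $f$. Note that $0\le1-\psi(x)\le C\min(x^2,1)$.

**Lemma 6.** *For $u\le r<2u$,*
$$\int\Bigl[1-\psi(\delta/r)+C\min(\eta,\delta^2/r^2)\Bigr]d\nu\ \ge\ \frac1r\Bigl(\frac2{9\|\psi\|_2^2}-O(\eta)\Bigr).$$

*Proof.* Let $w=f(\delta/r)$. Suppose that $\Phi$ is a $C^1$ function on $[0,\infty)$ whose support and derivative are bounded in terms of $f$. Integrating (14) against $-\Phi'$ gives
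$$\int\Phi(\delta(h)/r)\,dh=\rho r\Bigl(2\int_0^\infty\Phi+O(\eta)\Bigr).\tag{16}$$

Use Lemma 4 with $R$ a large constant multiple of $r$. For $g\in S_R$, replace $\delta(g-h)$ by $|\theta(g)-\theta(h)|$ in the integral defining $w*w(g)$. Then average over $h\mapsto-h$. Up to $O(\eta r)$, the two values $\theta(\pm h)$ are $\delta(h)$ and $-\delta(h)$. Apply (16) with
$$\Phi(x)=\tfrac12f(x)\bigl[f(\theta(g)/r-x)+f(\theta(g)/r+x)\bigr].$$
This gives $w*w(g)=\rho r(\psi(\delta(g)/r)+O(\eta))$. Outside $S_R$, both $w*w$ and $\psi(\delta/r)$ vanish. Using (10) and (16), we obtain
$$\Psi_w=\psi(\delta/r)+O(\eta),\qquad\|\varphi_w\|_2^2=\|\Psi_w\|_2^2\le r\bigl(\|\psi\|_2^2+O(\eta)\bigr).$$
Since $f$ is Lipschitz, we also have $1-\Psi_w\le C\delta^2/r^2$. By Lemma 1, the left side of the desired inequality is thus at least $\int\varphi_w\hat\delta$.

Next we bound the dual balls. Put $\sigma=1/(Wu)$ and $N=\langle\hat S_\sigma\rangle^\perp$. By Lemma 1 and Markov's inequality, $a(N)\le2V/\sigma\le Mt$. Since $t$ is not aligned, $b(N)>Me(t)$, and by (7) this exceeds $W^6/u$.

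Put $s=2/(3\|\psi\|_2^2\,r)$. The dual form of Lemma 2, with monotonicity for $x<\sigma$, now gives $|\hat S_x|\le2x+O(\eta/r)$ for $0<x\le s$. Hence
$$\|(s-\hat\delta)_+\|_2^2=\int_0^s2(s-x)|\hat S_x|\,dx\le\tfrac23s^3(1+O(\eta)).$$
By the Cauchy–Schwarz inequality,
$$\int\varphi_w\hat\delta\ge s-\|\varphi_w\|_2\|(s-\hat\delta)_+\|_2\ge\frac s3(1-O(\eta)).\qquad∎$$

### C.4 The moments at a good scale

For a Borel set $\Omega\subset[0,\infty)$, let $\Gamma_\Omega$ be the operator with kernel
$$1_A(g)\,K(g-h)\,1_\Omega(\delta(g-h))\,1_{A^c}(h).$$
Put $V_\Omega=\|\Gamma_\Omega\|_{HS}^2=\int_{\delta\in\Omega}\delta\,d\nu$, and write $\langle X,Y\rangle=\operatorname{tr}(XY^*)$.

**Lemma 7.** *Fix $n\ge0$. Uniformly over good $k$ and sets $\Omega\supset[u/Z,uZ)$,*
$$\langle\mathcal O^n\Gamma_{[u,2u)},\Gamma_\Omega\rangle=\frac{V_{[u,2u)}}{n+1}+o(1).$$

*Proof.* We use the same letter for a function on $G$ and for its convolution operator. Powers are convolution powers, and $\|\cdot\|_1,\|\cdot\|_2$ are norms of functions. Write $X\preceq Y$ for $X\le C\Lambda^CY$, where $C=C(n)$. A quantity is *negligible* if it is $O(V^CZ^{-1/2})$. Such a quantity tends to zero even after multiplication by a fixed power of $V$.

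Let $r=u/Z$ and $\Psi=\Psi_w$, where $w=(1-\delta/r)_+$. Then $0\le\Psi\le1$, and $\Psi$ vanishes outside $S_{2r}$. By (14), $1-\Psi\le C\min(\delta/r,1)^2$. Decompose $K=c+z+y$, where
$$c=K\Psi,\qquad z=K(1-\Psi)1_{\delta<uZ},\qquad y=K1_{\delta\ge uZ}.$$
The operator $c$ is a contraction, since its symbol is $1_B*\varphi_w$.

Put $x=K1_{u\le\delta<2u}$, and $x_j=c^j*x$ for $0\le j\le n$. Each $x_j$ vanishes unless $u/2<\delta<3u$. By (14), (15) and the Cauchy–Schwarz inequality on dyadic shells,
$$\|x_j\|_2^2\preceq\frac1u,\qquad\|z\|_2^2\preceq\frac1r,\qquad\|y\|_2^2\preceq\frac1{uZ},$$
$$\|x_j\|_1+\|z\|_1+\int\delta\,(|x_j|^2+|z|^2)\preceq1.\tag{17}$$
In particular, $\|Px_jP^\perp\|_{HS}\preceq1$. Also $\|[c,P]\|_{HS}^2\le2V$.

We need one operator estimate. Suppose that the kernel of $T$ vanishes unless $\delta(g-h)<d$. Let $U$ be a product of a bounded number of copies of $P$ and of convolutions with $L_1$ norm $\preceq1$. Then, for $\phi\in L_2(G)$,
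$$\|\phi UT\|_{HS}+\|TU\phi\|_{HS}\preceq\|\phi\|_2\,v(d)^{1/2}\,\|T\|_{HS}.\tag{18}$$
Indeed, the $L_1$ norm of each column of $T$ is at most $v(d)^{1/2}$ times its $L_2$ norm. The operator $U$ has norm $\preceq1$ on $L_1$, and $\phi$ maps $L_1$ to $L_2$ with norm at most $\|\phi\|_2$. This bounds the first term. The second follows by taking adjoints.

**Step 1: expansion.** For $i+j\le n$, put $Y_{i,j}=(Pz)^iPx_jP^\perp$. When $i+j<n$,
$$\mathcal OY_{i,j}=Y_{i+1,j}+PcY_{i,j}+PyY_{i,j}.$$
The last term has negligible Hilbert–Schmidt norm, by (18) with $T=Px_jP^\perp$.

In the middle term, commute $c$ to the right to obtain $Y_{i,j+1}$. Each error term contains a factor $[c,P](zP)^{i'}x_j$, and its other factors have operator norm $\preceq1$. By (18), its Hilbert–Schmidt norm is $\preceq(Vr/u)^{1/2}$, which is negligible. So, up to a negligible error,
$$\mathcal O^n\Gamma_{[u,2u)}=\sum_{i=0}^n\binom niY_{i,n-i}.\tag{19}$$

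**Step 2: replacing $\Gamma_\Omega$ by $PzP^\perp$.** The difference of these operators has Hilbert–Schmidt norm at most $\sqrt V$. Its kernel vanishes unless $\delta(g-h)<2r$ or $\delta(g-h)\ge uZ$. We show that the kernel of $Y_{i,j}$ has negligible $L_2$ norm on both regions. For $i=0$ it vanishes there, so assume that $i\ge1$.

The kernel is bounded by $\|z\|_2\|z\|_1^{i-1}\|x_j\|_2\preceq(ru)^{-1/2}$. The first region meets $A\times A^c$ in a set of measure $\int_{S_{2r}}\delta=O(r^2)$. So the norm on that region is $\preceq Z^{-1/2}$.

For the second region, let $z'=z1_{\delta<uZ/(2n+2)}$. Then $\|z-z'\|_2^2\preceq1/(uZ)$. By (18), replacing every $z$ by $z'$ changes $Y_{i,j}$ negligibly. The resulting kernel vanishes on the second region.

**Step 3: cyclic averaging.** Put $m=i+1$ and
$$\mathcal B(\phi_1,\phi_2)=\int\delta(s)\phi_1(-s)\phi_2(s)\,ds.$$
Write out the kernels and use $\overline{z(g)}=z(-g)$. With $g_0=-g_1-\dots-g_m$, this gives
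$$\langle Y_{i,j},PzP^\perp\rangle=\int_{G^m}x_j(g_0)\prod_{l=1}^mz(g_l)\ \Delta(-g_1,\dots,-g_m)\,dg_1\cdots dg_m.$$
The product in front of $\Delta$ is invariant under cyclic shifts of $g_1,\dots,g_m$. On its support, $\mu=\max_{l\ge1}\delta(g_l)$ lies in $[u/(2m),uZ]$. By Lemma 5, we may replace $\Delta$ by $\delta(g_0)/m+O(\eta\mu)$.

Since $g_0+\dots+g_m=0$, the two largest of the values $\delta(g_0),\dots,\delta(g_m)$ are within a factor $m$ of each other. Thus
$$\mu\le\sqrt m\sum_{0\le l<l'\le m}\delta(g_l)^{1/2}\delta(g_{l'})^{1/2}.$$
In each resulting error integral, estimate the two weighted factors in $L_2$ and the others in $L_1$. By (17), the total error is $\preceq\eta$. Hence
$$\langle Y_{i,j},PzP^\perp\rangle=\frac1m\mathcal B(x_j,z^m)+o(1).\tag{20}$$

**Step 4: summation.** For $\phi\in L_2(G)$, subadditivity of $\delta$ gives
$$\|\delta\cdot(c*\phi)-c*(\delta\phi)\|_2\le\|\delta c\|_1\|\phi\|_2.$$
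Here $\|\delta c\|_1\le(V\int_{S_{2r}}\delta)^{1/2}=O(r\sqrt V)$. Apply this $j$ times, and use $\|z^m\|_2\preceq r^{-1/2}$. We get
$$|\mathcal B(x_j,z^m)-\mathcal B(x,c^j*z^m)|\preceq(Vr/u)^{1/2},$$
which is negligible.

Now combine (19), Step 2 and (20) with the identity $\frac1{i+1}\binom ni=\frac1{n+1}\binom{n+1}{i+1}$. The result is
$$\langle\mathcal O^n\Gamma_{[u,2u)},\Gamma_\Omega\rangle=\frac1{n+1}\mathcal B\bigl(x,(c+z)^{n+1}-c^{n+1}\bigr)+o(1).$$
The supports of $x$ and $c^{n+1}$ are disjoint, so $c^{n+1}$ contributes nothing. The symbol of $K$ is idempotent, and the symbol of $c+z=K-y$ has modulus $\preceq1$. Therefore $\|(c+z)^{n+1}-K\|_2\preceq\|y\|_2$. Replacing $(c+z)^{n+1}$ by $K$ thus causes an error $\preceq u\|x\|_2\|y\|_2$, which is negligible. Finally, $\mathcal B(x,K)=V_{[u,2u)}$. ∎

### C.5 Summing over scales

Let $J_i$ be the set of $k$ such that every integer within distance $iq$ of $k$ is good, and put
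$$\Omega_i=\bigcup_{k\in J_i}[2^k,2^{k+1}).$$
These sets decrease with $i$. So there is $0\le i\le\lceil\Lambda\rceil$ with $V_{\Omega_i\setminus\Omega_{i+1}}\le V/\Lambda$. By (13), $\#(J\setminus J_{i+2})=O(V/\Lambda)$. By (9), it follows that
$$\int_{\Omega_{i+2}}\frac{dr}r\ge\log D-o(V).$$
Write $V'=V_{\Omega_{i+1}}$, $\Gamma'=\Gamma_{\Omega_{i+1}}$ and $\Gamma=PQP^\perp$.

**The size of $V'$.** We integrate Lemma 6 with respect to $dr$ over $\Omega_{i+2}$. For $d\ge0$,
$$\int_0^\infty(1-\psi(d/r))\,dr=\pi^2d\int_{\mathbb R}|\xi|\widehat f(\xi)^2d\xi,\qquad\int_0^\infty\min(\eta,d^2/r^2)\,dr=2d\sqrt\eta.$$
If $d\notin\Omega_{i+1}$, then $d$ differs from every $r\in\Omega_{i+2}$ by a factor of at least $Z$. In that case the first integral, restricted to $\Omega_{i+2}$, is $O(d/Z)$. We obtain
$$\pi^2V'\int|\xi|\widehat f^{\,2}\,d\xi\ \ge\ \frac{2\log D}{9\int\widehat f^{\,4}\,d\xi}-o(V).$$

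When $\widehat f^{\,2}=(1-|\xi|)_+$, the two integrals over $\xi$ equal $1/3$ and $2/3$. Functions $f$ of the kind allowed in Section C.3 approach these values: first smooth $\widehat f$, then approximate $f$ in the Schwartz topology and normalize. Since $\log D=O(V)$, it follows that
$$V'\ge\pi^{-2}\log D-o(V).\tag{21}$$

**The distribution of $V'$.** Sum Lemma 7 over the $O(V)$ indices $k\in J_{i+1}$, once with $\Omega=[0,\infty)$ and once with $\Omega=\Omega_i$. Since $\|\Gamma_{\Omega_i}-\Gamma'\|_{HS}^2\le V/\Lambda$, every fixed polynomial $F$ satisfies
$$\langle F(\mathcal O)\Gamma',\Gamma\rangle=V'\int_0^1F+o(V),\qquad\langle F(\mathcal O)\Gamma',\Gamma'\rangle=V'\int_0^1F+o(V).$$
The inner products and the main terms are bounded by $V\|F\|_\infty$. So both formulas extend to continuous $F$ by uniform approximation.

If $F\ge0$, then
$$0\le\langle F(\mathcal O)(\Gamma-\Gamma'),\Gamma-\Gamma'\rangle=\sum_l\lambda_l(1-\lambda_l)F(\lambda_l)-V'\int_0^1F+o(V).$$
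Together with (21), this proves Theorem 3. ∎
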